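# Word Length Versus Convergence Time of Local ICA Learning Algorithms for One Non-Gaussian Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—Round-off is a standard reason for running Hyvärinen–Oja's independent component analysis (ICA) algorithms with constant learning rates. This paper asks how much precision learning requires. The $n$ whitened inputs mix one bounded symmetric source of nonzero kurtosis, in a uniformly random direction, with $n-1$ Gaussian sources. An algorithm is called local if each synapse has $m$ states, reads only its own input and the outputs of the neuron, and transmits with a fixed power. Its nonlinearity, learning rates, number format and rounding are arbitrary. For every $m\ge2$, the least number of samples with which a local algorithm reaches a constant correlation with the source is proven to be $\min\{n^4,\ n^3+n^{9/2}/m\}$, up to logarithmic factors. Full speed therefore takes about $\frac32\log_2n$ bits per synapse, and each bit removed doubles the time, down to $\frac12\log_2n$ bits. In this range the bound is attained by a block algorithm with a constant learning rate. The original algorithms have a nonlocal normalizing term and are treated separately. When they are stochastically rounded to between about $\sqrt n$ and $n^{3/2-\gamma}$ levels, they need $\exp(n^{\Omega(1)})$ samples for every sequence of learning rates, unless the weights overflow or collapse.**

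***Index Terms*—Block algorithm, constant learning rate, finite word length, independent component analysis (ICA), local learning algorithm, sample complexity.**

## I. Introduction

Independent component analysis (ICA) [4] recovers independent sources from their linear mixtures. Hyvärinen and Oja [10] showed that a single neuron can extract a source online by a Hebbian rule. Such rules are attractive in hardware and as biological models, because each synapse stores and updates its own weight.

Classical convergence proofs let the learning rate tend to zero, which conflicts with a finite word length. The deterministic discrete time (DDT) method [21] allows constant rates. Lv, Tan, Yi, and Huang [14] applied it to Hyvärinen–Oja's algorithms, with round-off as one of their reasons. They found invariant sets for the stochastic algorithms, proved convergence of the averaged ones, and proposed block versions. Their analysis uses exact arithmetic, so it leaves open how many bits a synapse needs and what is lost when it has fewer.

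In exact arithmetic, Hebbian ICA in dimension $n$ needs about $n^3$ samples to leave a random initial state [2], [17], [18]. Related lower bounds for stochastic gradient descent appear in [1]. Smoothing the loss reduces the number to about $n^2$ [18], but smoothing relies on the norm of the whole input [11], which a single synapse does not see.

Three lines of work concern limited precision or memory.

- Stochastic rounding has been analyzed for particular gradient algorithms [13], [19], [23]. These results leave open whether another rule could do better.
- Lower bounds for all algorithms are known in terms of total memory [6], [22]. The total memory of a neuron is $n\log_2m$ bits, which changes by only a logarithmic factor as $m$ goes from $2$ to any power of $n$.
- Finite-state synapses have been studied as storage devices [8], [12], and single automata as detectors of a small bias [3], [9]. The closest result is that of Braverman, Garg, and Zamir [3]. For a clocked automaton reading $N$ coins, they locate at bias $N^{-1/3}$ the transition from logarithmically many to polynomially many states.

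This paper determines, up to logarithmic factors, the whole tradeoff between word length and convergence time for local algorithms with fixed synaptic power and one non-Gaussian source. A single-coin bound is not enough here. The bias seen by a synapse is produced by all the other synapses, it changes during learning, and it grows if learning succeeds. We control this feedback through the variation of a martingale that takes few values. The estimate uses the two potential functions with which Paterson *et al.* [15] solved the overhang problem.

Section II defines the model. Section III gives the lower bounds, and Section IV gives matching algorithms. Section V contains examples and limitations, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries and Local Learning Algorithms

The prewhitened observations $\mathbf x(k)=B\mathbf s(k)\in R^n$, $k\ge0$, are independent and identically distributed given the orthogonal matrix $B$. The sources are independent. The first source $s$ is symmetric, with
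$$E\{s^2\}=1,\qquad |s|\le K,\qquad \kappa=\mathrm{Kurt}(s)\ne0 .$$
The other sources are standard Gaussian, as in [17], [18]. The first column $\mathbf b$ of $B$ is unknown and uniformly distributed on the unit sphere.

The law of $s$ is fixed and $n$ is large. We write $\Lambda=\ln n$. The letters $c,C$ denote positive constants that depend only on the law of $s$. For a unit vector $\mathbf w$, with $y=\mathbf w^T\mathbf x$ and $z=\mathbf w^T\mathbf b$, independence gives
$$E\{\mathbf xy^3\}=3\mathbf w+\kappa z^3\mathbf b,\qquad E\{y^4\}=3+\kappa z^4. \tag{1}$$

After a rescaling of the parameters, the algorithms of [10], [14] read
$$\mathbf w(k+1)=\mathbf w(k)+\eta\left[\sigma\mathbf x(k)\big(\mathbf w^T(k)\mathbf x(k)\big)^3+a\big(1-\|\mathbf w(k)\|^2\big)\mathbf w(k)\right], \tag{2}$$
where $\sigma=\pm1$. The first term in the bracket is local. The second keeps the output variance near one. The following definition imposes unit variance directly and leaves the update free.

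*Definition 1:* Let $\omega$ be a random seed, independent of the sources and of $B$, and let $H(k)=(\omega,y(0),\dots,y(k-1))$. A *local algorithm with $m$ states* has states $\theta_j(k)\in\{1,\dots,m\}$, initialized from $\omega$, and evolves by
$$\begin{aligned}
w_j(k)&=W_{j,k}\big(\theta_j(k),H(k)\big)\in[-n^{-1/2},n^{-1/2}],\\
y(k)&=\sum_{j=1}^n\Big[w_j(k)x_j(k)+\big(n^{-1}-w_j^2(k)\big)^{1/2}\xi_j(k)\Big],\\
\theta_j(k+1)&=F_{j,k}\big(\theta_j(k),x_j(k),H(k+1)\big).
\end{aligned}$$
Here $W_{j,k}$ and $F_{j,k}$ are arbitrary measurable functions, and the $\xi_j(k)$ are fresh independent standard Gaussian variables.

Every synapse thus transmits with power $1/n$. For weights $\pm n^{-1/2}$ the added noise vanishes, and the model is a neuron with binary weights and hidden states, as in [5], [8].

The state includes everything that a synapse stores, such as an accumulator or a momentum variable. Its word length is $\log_2m$. A clock, shared randomness and an unlimited record of past outputs are free.

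Performance is measured by
$$z(k)=\mathbf b^T\mathbf w(k),$$
which is the conditional correlation between the output and the source. Its largest possible magnitude is $\|\mathbf b\|_1/\sqrt n$, which tends to $\sqrt{2/\pi}$ in probability. Finally, define
$$N_m=\min\left\{n^4,\ n^3+\frac{n^{9/2}}m\right\}. \tag{3}$$

## III. Convergence Analysis

A one-dimensional heuristic indicates the scale of the problem. Drive a saturating counter with $m$ levels by steps $\pm1$ of small mean $\mu$. In equilibrium its mean position, relative to its range, is of order $m\mu$, so it amplifies a bias by a factor $\chi\approx m$.

By (1), the useful bias at synapse $j$ is $\kappa z^3b_j$. An amplification $\chi$ then produces a correlation of order $\chi z^3/\sqrt n$. This exceeds the initial value $z\approx n^{-1/2}$ only if $\chi$ is at least of order $n^{3/2}$. A clock permits larger amplifications than $m$. Lemma 1 in the Appendix shows that in $N$ steps they cannot exceed the order $(Nm)^{1/3}$.

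### A. Local Algorithms

*Theorem 1:* For every $m$ and every local algorithm with $m$ states, with probability $1-o(1)$,
$$|z(k)|\le\frac{\Lambda^8}{\sqrt n}\qquad\text{for all }k\le\frac{N_m}{\Lambda^{120}} .$$
The term $o(1)$ is uniform in $m$ and in the algorithm.

Thus, for almost $N_m$ steps, no local algorithm does essentially better than a random weight vector.

### B. Hyvärinen–Oja's Algorithms With Round-Off

The algorithm (2) uses $\|\mathbf w\|$, so Theorem 1 does not apply to it. Consider more generally
$$\mathbf w(k+1)=Q\Big(\alpha(k)\mathbf w(k)+\lambda(k)\mathbf x(k)\big(\mathbf w^T(k)\mathbf x(k)\big)^3\Big), \tag{4}$$
where $\alpha(k)$ and $\lambda(k)$ are any real numbers determined by the past. The map $Q$ rounds each entry, independently and without bias, to an adjacent multiple of $\Delta=\Lambda/(m\sqrt n)$.

A register with $2m+1$ levels then covers $[-\Lambda/\sqrt n,\Lambda/\sqrt n]$. Call $\mathbf w$ *regular* if its entries lie in this range and $\|\mathbf w\|\ge1/2$.

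*Theorem 2:* Fix $0<\gamma<1$. Suppose that $\sqrt n\le m\le n^{3/2-\gamma}$ and that $\mathbf w(0)$ is independent of $B$ and of the sources. With probability $1-o(1)$, the algorithm (4) satisfies
$$|\mathbf b^T\mathbf w(k)|\le n^{-1/4}\|\mathbf w(k)\|$$
for every $k\le\exp(n^{\gamma/30})$ such that $\mathbf w(0),\dots,\mathbf w(k)$ are regular.

The mechanism is the stochastic trapping described in [17]. In exact arithmetic, a smaller learning rate removes the trap. With rounding it does not, because the variance of the rounding error decreases only as fast as the drift.

## IV. Block Algorithms With Short Words

We take up the block idea of [14]. The weights are $\pm n^{-1/2}$, initially all positive, and are frozen during each block. At every step, synapse $j$ forms the Hebbian term
$$\eta\,x_j(k)\big(y^3(k)-3y(k)\big),\qquad \eta=\Lambda^{-5}. \tag{5}$$
It clips this number to $[-1,1]$ and rounds it, independently and without bias, to $e_j(k)=\pm1$. The values $e_j(k)$ drive a counter. The sign returned by the counter at the end of the block becomes the sign of the new weight.

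Given positive integers $R_1,R_2,\dots$, the counters are defined recursively.

- **Level 1.** Start at $0$ and add the inputs, stopping at $\pm R_1$. After $T_1=8R_1^2\lceil\Lambda^2\rceil$ steps, return the sign of the position.
- **Level $i>1$.** Start at position $0$ in $\{-R_i,\dots,R_i\}$. In one *sweep*, the clock points at each interior position in turn, for $T_{i-1}$ steps. A counter at the indicated position runs level $i-1$ and then moves by the returned sign. A counter elsewhere waits. After $8R_i^2\lceil\Lambda^2\rceil$ sweeps, which take $T_i$ steps in all, return the sign of the position.

The sign of zero is taken to be positive. A counter that is running a lower level need not store its own position, because the clock indicates it. Hence the numbers of states of the levels add, while their amplifications multiply. A clock is used to save states in a similar way in [3].

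*Theorem 3:* For every $m\ge2$ there is a local algorithm with $m$ states and weights $\pm n^{-1/2}$ such that, with probability $1-o(1)$,
$$|z(k)|\ge\sqrt{2/\pi}-o(1)\qquad\text{for all }k\ge\Lambda^{40}N_m .$$
For $m\ge\sqrt n$, the block algorithm (5) with four levels has this property when it is stopped after $\lceil\Lambda\rceil+1$ blocks.

The block algorithm needs neither the value nor the sign of $\kappa$. For $m<\sqrt n$, the proof uses a random search guided by the output kurtosis, with $\kappa$ known. Theorems 1 and 3 together give the main result.

*Corollary 1:* For $m\ge2$, let $N^*(m)$ be the least $N$ for which some local algorithm with $m$ states has $|z(N)|\ge1/2$ with probability at least $1/2$. For large $n$,
$$\Lambda^{-120}N_m\le N^*(m)\le\lceil\Lambda^{40}N_m\rceil .$$

## V. Examples and Discussions

### A. Example 1

The table evaluates the results for several word lengths. Logarithmic factors in the times are omitted.

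| Bits per synapse | Best local algorithm | Regular runs of (4) |
|---|---|---|
| $\frac32\log_2n$ or more | $n^3$ | not covered by Theorem 2 |
| $\frac54\log_2n$ | $n^{13/4}$ | $\exp(n^{\Omega(1)})$ |
| $\log_2n$ | $n^{7/2}$ | $\exp(n^{\Omega(1)})$ |
| $\frac34\log_2n$ | $n^{15/4}$ | $\exp(n^{\Omega(1)})$ |
| below $\frac12\log_2n$ | $n^4$ | not covered by Theorem 2 |

One bit per synapse suffices to hold the weights found in Theorem 3. All further bits serve only to find them faster.

### B. Example 2

One may try to shorten the weights by adding an accumulator, or by storing the rounding residual for later use. A weight of $p_1$ bits and an auxiliary register of $p_2$ bits give $m=2^{p_1+p_2}$. By Theorem 1, a local algorithm that converges in $n^{3+o(1)}$ steps must have
$$p_1+p_2\ge\left(\tfrac32-o(1)\right)\log_2n .$$
Floating-point formats and vanishing or adaptive learning rates do not change this requirement.

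### C. Scope

The fixed power in Definition 1 is essential to the proof of Theorem 1. If the power could vary, synapses might signal to each other through the output and pool their registers. No claim is made for that model, or for mixtures of many non-Gaussian sources.

The results are asymptotic, and the powers of $\Lambda$ have not been optimized.

## VI. Conclusion

For local algorithms with fixed synaptic power and one non-Gaussian source, the tradeoff between word length and convergence time has been determined up to logarithmic factors. Between $\sqrt n$ and $n^{3/2}$ states per synapse, the product of the number of states and the number of samples must be about $n^{9/2}$. A block algorithm with a constant learning rate attains this product. Direct stochastic rounding of Hyvärinen–Oja's algorithms is superpolynomially slow at every exponent inside this range, as long as the weights remain regular.

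## Appendix

A quantity is *negligible* if it is at most $n^Ce^{-c\Lambda^2}$, uniformly in the algorithm and in any conditioning. The vector $\mathbf b$ is *typical* if
$$\max_j|b_j|\le\frac{\Lambda}{\sqrt n},\qquad \sum_j|b_j|^3\le\frac2{\sqrt n},\qquad \left|\frac{\|\mathbf b\|_1}{\sqrt n}-\sqrt{\frac2\pi}\right|\le\frac1\Lambda,$$
and at least $n/2$ entries satisfy $|b_j|\ge1/(2\sqrt n)$. Writing $\mathbf b$ as a normalized Gaussian vector shows that it is typical with probability $1-o(1)$.

Fix $\mathbf w$, and let $y$ be $\mathbf w^T\mathbf x$ plus independent Gaussian noise, with total variance one. Given $(s,y)$, the vector $\mathbf x$ is Gaussian with mean and covariance
$$\mathbf bs+\frac{(\mathbf w-z\mathbf b)(y-zs)}{1-z^2},\qquad I-\mathbf b\mathbf b^T-\frac{(\mathbf w-z\mathbf b)(\mathbf w-z\mathbf b)^T}{1-z^2}. \tag{6}$$

*Lemma 1:* Let $\theta(0),\dots,\theta(T)$ be a possibly inhomogeneous Markov chain on $m$ states. Let $M_k=f_k(\theta(k))\in[-1,1]$ be a martingale for this chain. Then
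$$\sum_{k<T}E(M_{k+1}-M_k)^2\le1,\qquad \sum_{k<T}E|M_{k+1}-M_k|\le\min\{\sqrt T,(2Tm)^{1/3}\}.$$

*Proof:* The first sum equals $EM_T^2-EM_0^2\le1$. For a time $k$ and a state $a$, put
$$p_{ka}=P(\theta(k)=a),\qquad v_{ka}=E\{|M_{k+1}-M_k|\mid\theta(k)=a\}.$$
The first bound gives $\sum p_{ka}v_{ka}^2\le1$. By the Cauchy–Schwarz inequality, $\sum p_{ka}v_{ka}\le\sqrt T$.

Next, as in [15], consider the spread $E|M_k-M_k'|$, where the prime denotes an independent copy. Given the two states at time $k$, the expected distance cannot decrease, by Jensen's inequality. If both states equal $a$, the distance is zero and its next expected value is at least $v_{ka}$. Therefore
$$\sum p_{ka}^2v_{ka}\le E|M_T-M_T'|\le2.$$
There are at most $Tm$ pairs $(k,a)$, so Hölder's inequality gives
$$\sum p_{ka}v_{ka}=\sum(p_{ka}v_{ka}^2)^{1/3}(p_{ka}^2v_{ka})^{1/3}\le(2Tm)^{1/3}.\qquad\blacksquare$$

*Lemma 2:* Let $g$ be standard Gaussian and independent of $s$. Let $\ell_\rho$ be the density of $\rho s+\sqrt{1-\rho^2}\,g$ relative to the law of $g$. If $|\rho|(1+|t|)\le1/2$, then
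$$|\ell_\rho(t)-1|\le C\rho^4(1+|t|)^4 .$$

*Proof:* We have
$$\ell_\rho(t)=(1-\rho^2)^{-1/2}E\exp\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)} .$$
This function is analytic and bounded by $C$ on the complex disc $|\rho|\le3/(4(1+|t|))$. By Mehler's formula, the coefficient of $\rho^r$ is $E\{\mathrm{He}_r(s)\}\mathrm{He}_r(t)/r!$, where $\mathrm{He}_r$ is the Hermite polynomial. It vanishes for $r=1,2,3$. Cauchy's estimates give the claim. ∎

*Lemma 3:* Suppose that $\mathbf b$ is typical, $|w_j|\le n^{-1/2}$ for all $j$, $|z|\le\Lambda^8/\sqrt n$, and $|y|\le\Lambda$. Put
$$\nu_j=N(w_jy,1-w_j^2),\qquad \beta=\Lambda^{37}/n^2 .$$

1) The relative density $\ell_z(y)$ of the output is within $\beta$ of one.

2) Given $y$, the density of $x_j$ relative to $\nu_j$ is within $\beta$ of one on $[-\Lambda,\Lambda]$. Both laws have negligible mass outside this interval.

3) If $J$ is a set of at most $n/\Lambda^5$ indices, then for every measurable set $A$, up to a negligible error,
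$$P(\mathbf x_J\in A\mid y)\le4\Big(\bigotimes_{j\in J}\nu_j\Big)(A).$$

*Proof:* Part 1) follows from Lemma 2.

For $J$ as in 3), let $\Sigma$ be the covariance of $(\mathbf x_J,y)$. Its eigenvalues are at least $1-\|\mathbf w_J\|\ge1/2$. With $\mathbf v=(\mathbf b_J,z)$, the vector $(\mathbf x_J,y)$ equals $\mathbf vs$ plus an independent Gaussian vector. Its density relative to $N(0,\Sigma)$ is therefore $\ell_\rho(t)$, where
$$\rho^2=\mathbf v^T\Sigma^{-1}\mathbf v\le2(\|\mathbf b_J\|^2+z^2),$$
and $t=\mathbf v^T\Sigma^{-1}(\mathbf x_J,y)/\rho$ is a linear form of norm at most $\sqrt2$. Given $y$, the density of $\mathbf x_J$ relative to $N(\mathbf w_Jy,I-\mathbf w_J\mathbf w_J^T)$ is thus $\ell_\rho(t)/\ell_z(y)$. By (6), outside an event of negligible conditional probability, $|t|\le C\Lambda$ and all $|x_j|\le\Lambda$.

For $J=\{j\}$ and $|x_j|\le\Lambda$, we have $\rho\le2\Lambda^8/\sqrt n$ and $|t|\le2\Lambda$. Lemma 2 gives 2).

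For general $J$, we have $\rho\le2\Lambda^{-3/2}$, so $\ell_\rho(t)/\ell_z(y)\le2$ outside the exceptional event. The density of $N(\mathbf w_Jy,I-\mathbf w_J\mathbf w_J^T)$ relative to $\bigotimes_J\nu_j$ is at most
$$(1-\|\mathbf w_J\|^2)^{-1/2}\exp\Big(\sum_{j\in J}w_j^2(x_j-w_jy)^2\Big).$$
This is at most $2$ when all $|x_j|\le\Lambda$, which proves 3). ∎

*Proof of Theorem 1:* Let $N=\lfloor N_m/\Lambda^{120}\rfloor$ and $\chi=\min\{\sqrt N,(2Nm)^{1/3}\}$. By (3),
$$N\beta^2=o(1),\qquad \chi\le2n^{3/2}/\Lambda^{40}. \tag{7}$$
Let $k_*$ be the first time at which $|z(k)|>\Lambda^8/\sqrt n$, and stop the process there. We discard the event that $\mathbf b$ is not typical.

*Step 1: Independent outputs.* A sample can be generated by drawing $y(k)$ first and then $\mathbf x(k)$ given $y(k)$. Change the first draw to a standard Gaussian conditioned on $[-\Lambda,\Lambda]$, and keep the conditional law of the second.

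By Lemma 3, the Hellinger affinity between the two versions of a step before $k_*$ is at least $1-C\beta^2$. The affinity between the stopped processes is at least $(1-C\beta^2)^N=1-o(1)$. It therefore suffices to treat the changed process. In it, $Y=(\omega,y(0),\dots,y(N-1))$ can be drawn in advance, independently of $\mathbf b$.

*Step 2: Reference chains.* Given $Y$, define a reference chain for synapse $j$ by feeding its update function at time $k$ with an input of law $N(wy(k),1-w^2)$. Here $w$ is the weight belonging to its current state. This is a Markov chain on $m$ states, and it depends neither on $\mathbf b$ nor on the other synapses.

Fix $T\le N$. Let $f_{jk}(a)\in[-1,1]$ be the expectation of $\sqrt n\,w_j(T)$ in the reference chain started from state $a$ at time $k$. Along the actual trajectory, define
$$h_{jk}(x)=f_{j,k+1}\big(F_{j,k}(\theta_j(k),x,H(k+1))\big)-f_{jk}(\theta_j(k)).$$
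Then $|h_{jk}|\le2$ and $\int h_{jk}\,d\nu_j=0$, where $\nu_j$ is taken at time $k$. On the event $k_*\ge T$,
$$\sqrt n\,z(T)=\sum_jb_jf_{j0}(\theta_j(0))+\sum_{k<T\wedge k_*}\sum_jb_jh_{jk}(x_j(k)). \tag{8}$$
The vector with entries $f_{j0}(\theta_j(0))$ depends only on $Y$ and has norm at most $\sqrt n$. Since $\mathbf b$ is uniform, the first sum exceeds $\Lambda$ in magnitude with negligible probability. From now on, condition on $Y$ and on a typical $\mathbf b$.

*Step 3: Total sensitivity of a synapse.* Put
$$v_{jk}=\int|h_{jk}|\,d\nu_j,\qquad q_{jk}=\int h_{jk}^2\,d\nu_j .$$
Both are functions of $\theta_j(k)$. We claim that, except with negligible probability,
$$\sum_{k<T\wedge k_*}v_{jk}\le\Lambda^2\chi,\qquad\sum_{k<T\wedge k_*}q_{jk}\le\Lambda^2\qquad\text{for all }j. \tag{9}$$

Let $(a_k,A)$ stand for $(v_{jk},\chi)$ or $(q_{jk},1)$. By Lemma 1, in the reference chain the sum $\sum_{k\le l<T}a_l$ has mean at most $A$ from every state at every time $k$. Ordering the indices in its $r$th power and conditioning successively bounds its $r$th moment by $r!A^r$. This is Khas'minskii's argument, and it gives
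$$G_k(a):=E_{\rm ref}\Big\{\exp\Big(\sum_{k\le l<T}\frac{a_l}{2A}\Big)\ \Big|\ \theta_j(k)=a\Big\}\in[1,2].$$

Along the actual trajectory, put
$$U_k=\exp\Big(\sum_{l<k}\frac{a_l}{4A}\Big)G_k(\theta_j(k))^{1/2}.$$
As a function of $x_j(k)$, the ratio $U_{k+1}/U_k$ is at most $2$ and has mean square one under $\nu_j$. Let $L$ be the actual conditional density of $x_j(k)$ relative to $\nu_j$. For $k<k_*$, Lemma 3 and the identity $L^2=2L-1+(L-1)^2$ give
$$\int_{-\Lambda}^{\Lambda}L^2\,d\nu_j\le1+\beta^2+\text{negligible}.$$
By the Cauchy–Schwarz inequality, the actual conditional mean of $U_{k+1}/U_k$ is at most $1+\beta^2$. Hence $EU_{T\wedge k_*}\le2$ by (7). Markov's inequality and a union bound prove (9).

*Step 4: Summation over synapses.* Partition the indices into at most $2\Lambda^5$ sets $J$ of size at most $n/\Lambda^5$. For one such set and $k<T\wedge k_*$, let
$$X_k=\sum_{j\in J}b_jh_{jk}(x_j(k)).$$
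Under the product law $\bigotimes_J\nu_j$, the terms are independent and centered, and $\sum_Jb_j^2\le\Lambda^{-3}$. By Hoeffding's inequality and Lemma 3, the event $|X_k|>1$ has negligible conditional probability. Since $|X_k|\le2\sqrt n$, Lemma 3 also gives, up to negligible errors,
$$|E\{X_k\mid\text{past}\}|\le\beta\sum_{j\in J}|b_j|v_{jk},\qquad E\{X_k^2\mid\text{past}\}\le4\sum_{j\in J}b_j^2q_{jk}.$$
The same bounds hold for $X_k1_{\{|X_k|\le1\}}$.

On the event (9), the absolute conditional means sum to at most $\beta\sqrt n\,\Lambda^2\chi+o(1)$, which is $o(1)$ by (7). The conditional variances sum to at most one.

Freedman's inequality [7] states that a martingale with increments bounded by $2$ deviates by at least $u$, while its conditional variances sum to at most one, with probability at most $2\exp(-u^2/(2+4u))$. Take $u=\Lambda^2$. Then $|\sum_kX_k|\le2\Lambda^2$ except with negligible probability.

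Thus the right side of (8) is at most $\Lambda+4\Lambda^7<\Lambda^8$ in magnitude, except with negligible probability. So $P(k_*=T)$ is negligible. Summing over $T\le N$ proves the theorem. ∎

*Proof of Theorem 2:* Put
$$D=n^{\gamma/25},\qquad p=\lceil D\rceil,\qquad M=D^{12},\qquad \Phi(\mathbf w)=n(\mathbf b^T\mathbf w)^2/\|\mathbf w\|^2 .$$
Note that $\Delta\le\Lambda/n$ and $pM=o(\Delta n^2)$. We may assume that $\mathbf b$ is typical and $\Phi(\mathbf w(0))\le M$.

Consider a step from a regular $\mathbf w$ with $\Phi=\Phi(\mathbf w)\le40M$. Let $\tilde{\mathbf w}$ be the argument of $Q$, and let $\mathbf w'=\tilde{\mathbf w}+\mathbf d$ be the rounded vector. Write $\tilde\Phi$ and $\Phi'$ for their potentials. Put $\mathbf u=\mathbf w/\|\mathbf w\|$, $y=\mathbf u^T\mathbf x$ and $z=\mathbf u^T\mathbf b$. The event
$$\mathcal G=\{|y|\le D,\ n/2\le\|\mathbf x\|^2\le2n\}$$
fails with probability at most $Ce^{-cD^2}$. We will show that
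$$E\{\Phi'^p\,1_{\mathcal G}\,1_{\{\mathbf w'\text{ regular}\}}\}\le\Phi^p+(4M)^p. \tag{10}$$

*Step 1: Rounding.* Let $V=E\{\|\mathbf d\|^2\mid\tilde{\mathbf w}\}$. Since $\|\mathbf d\|\le\Lambda/\sqrt n$, the vector $\mathbf w'$ can be regular only if $\|\tilde{\mathbf w}\|\ge1/4$ and all $|\tilde w_j|\le2\Lambda/\sqrt n$. Assume this.

If $\tilde\Phi<M/2$, then $\Phi'\le M$. Otherwise, write $\Phi'/\tilde\Phi=(1+X)^2/(1+Y)$, where
$$X=\frac{\mathbf b^T\mathbf d}{\mathbf b^T\tilde{\mathbf w}},\qquad Y=\frac{2\tilde{\mathbf w}^T\mathbf d+\|\mathbf d\|^2}{\|\tilde{\mathbf w}\|^2}.$$
Both $pX$ and $pY$ are uniformly $o(1)$, so
$$(\Phi'/\tilde\Phi)^p\le1+p(2X-Y)+Cp^2(X^2+Y^2).$$
The rounding errors are independent and centered. Hence $EX=0$, $EY=V/\|\tilde{\mathbf w}\|^2$, and $E(X^2+Y^2)\le C(\Lambda^2/M)EY$. Since $\|\tilde{\mathbf w}\|\le2\Lambda$, we obtain in all cases
$$E\{\Phi'^p1_{\{\mathbf w'\text{ regular}\}}\mid\tilde{\mathbf w}\}\le(1-V)\tilde\Phi^p+M^p. \tag{11}$$

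*Step 2: The Hebbian term.* If $\alpha=0$, then $\tilde{\mathbf w}=0$ or $\tilde\Phi\le2K^2$ on $\mathcal G$, and (10) follows. Otherwise, $\tilde{\mathbf w}=\alpha\|\mathbf w\|(\mathbf u+t\mathbf x)$, where $t=\tau y^3$ and $\tau=\lambda\|\mathbf w\|^2/\alpha$. Put $r=|t|\sqrt n$. On $\mathcal G$,
$$\|\mathbf u+t\mathbf x\|^2\ge1+2ty+\frac{r^2}2\ge\Big(1-\frac{4D^2}n\Big)\Big(1+\frac{r^2}4\Big),\qquad \sqrt n\,|z+ts|\le\sqrt\Phi+Kr .$$
If $\Phi\le M$, these bounds give $\tilde\Phi\le3M$, and (10) follows from (11).

Now let $\Phi>M$. For $r>1$, the same bounds give $\tilde\Phi\le0.9\,\Phi$. For $r\le1$, they give $\ln(\tilde\Phi/\Phi)\le Z-r^2/5$, where $Z=2t(s/z-y)$ satisfies $|Z|\le Cr/\sqrt M$. Therefore, on $\mathcal G$,
$$(\tilde\Phi/\Phi)^p\le1+pZ1_{\{r\le1\}}-\tfrac1{10}\min\{1,r^2\}. \tag{12}$$
By (11), it remains to show that $E\{(1-V)(\tilde\Phi/\Phi)^p1_{\mathcal G}\}\le1$. There are three cases.

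*Case $|\tau|\sqrt nD^3>1$.* The middle term of (12) is at most $\frac1{20}\min\{1,r^2\}+Cp^2/M$. Also $E\{\min\{1,r^2\}1_{\mathcal G}\}\ge cD^{-6}$, which dominates $p^2/M$.

*Case $\Delta\le|\tau|\le1/(\sqrt nD^3)$.* Here $r\le1$ on $\mathcal G$. By (1), $EZ=2\tau\kappa z^2(1-z^2)$, and the complement of $\mathcal G$ contributes $o(|\tau|/n)$. Thus
$$E\{(\tilde\Phi/\Phi)^p1_{\mathcal G}\}\le1+CpM|\tau|/n-c\tau^2n. \tag{13}$$
This is at most one, because $pM=o(\Delta n^2)$.

*Case $|\tau|<\Delta$.* The bound (13) still holds. On $\mathcal G$, we also have $\|\mathbf u+t\mathbf x\|=1+o(1)$ and $(\tilde\Phi/\Phi)^p\ge1/2$. We may assume $|\alpha|\|\mathbf w\|\ge1/8$, since otherwise the left side of (10) is zero.

By (6), given $s$ and $y$, each $\tilde w_j$ is Gaussian with standard deviation at least $c|\tau||y|^3$. Hence, with probability at least $c$, the event $\mathcal G$ holds and $\tilde w_j$ is at distance at least $c|\tau|$ from the grid. The rounding variance is at least $\Delta/2$ times this distance. So $E\{V1_{\mathcal G}\}\ge cn\Delta|\tau|$, which dominates the positive term $CpM|\tau|/n$ in (13). This proves (10).

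*Step 3: Iteration.* By (10) and Markov's inequality, the probability that $\Phi$ first exceeds $40M$ at time $k$, with all iterates regular and $\mathcal G$ holding at every step, is at most $(k+1)10^{-p}$. Sum these probabilities and the failure probabilities of $\mathcal G$ over $k\le\exp(n^{\gamma/30})$. The total is $o(1)$. Since $40M\le\sqrt n$, the theorem follows. ∎

*Lemma 4:* Let $R=R_1R_2R_3R_4\le n^2$. The counter of level 4 has at most $\sum_i(2R_i+1)$ states and runs for at most $C\Lambda^8R^3/R_1$ steps. If its inputs are independent signs of mean $\mu$, with $|\mu|<1$, its output has mean $\tanh(R\operatorname{artanh}\mu)$ up to a negligible error.

*Proof:* At level $i$, a state is either a waiting position or a state of level $i-1$. Also $T_i\le16R_i^3\lceil\Lambda^2\rceil T_{i-1}$. This proves the first statement.

The moves at each level are independent and identically distributed, because they use fresh inputs. Each sweep contains at least one move unless the counter has reached an end.

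Let $S$ be the position, and assume by symmetry that its drift is nonnegative. Each move increases $(S+R_i)^2$ by at least one in expectation. So an end is reached within $4R_i^2$ moves on average, from any position. The probability of reaching neither end in the allotted time is therefore at most $2^{-\Lambda^2}$.

By the gambler's ruin formula, level $i$ raises the odds of a positive sign to the power $R_i$. There are polynomially many calls, so the probability that any of them is unfinished is negligible. The final odds are thus $((1+\mu)/(1-\mu))^R$, up to a negligible error in the probabilities. ∎

*Lemma 5:* Suppose that $\mathbf b$ is typical and $R\le n^2$. If a block of the algorithm (5) starts with correlation $z$ and ends with $z'$, then with probability at least $1-2/\Lambda^2$,
$$\sqrt n\,|z'|\ge\sum_j|b_j|\tanh\big(R\eta|\kappa||z|^3|b_j|\big)-2\Lambda .$$

*Proof:* Clipping occurs with negligible probability. By (1), the sign $e_j(k)$ has mean $\eta\kappa z^3b_j$ up to a negligible error. Let $\varepsilon_j$ be the output of counter $j$, so that $\sqrt n\,z'=\sum_jb_j\varepsilon_j$. By Lemma 4, the magnitude of the mean of this sum is at least the displayed sum, up to a negligible error.

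Since $|z|\le\|\mathbf b\|_1/\sqrt n\le0.9$, formula (6) gives
$$|E\{x_jx_l(y^3-3y)^2\}|\le C\Lambda^2/n\qquad(j\ne l).$$
Hence the correlation of $e_j(k)$ and $e_l(k)$ is at most $1/n$ in magnitude.

For independent copies of a pair of binary variables, no functions of the two sequences are more correlated, in magnitude, than a single pair [20]. Therefore $|\mathrm{Cov}(\varepsilon_j,\varepsilon_l)|\le1/n$, and
$$\mathrm{Var}\Big(\sum_jb_j\varepsilon_j\Big)\le1+\|\mathbf b\|_1^2/n\le2 .$$
Chebyshev's inequality gives the claim. ∎

*Proof of Theorem 3:* Assume that $\mathbf b$ is typical. In both cases below, the weights are frozen when the procedure ends.

*Case $m\ge\sqrt n$.* Choose
$$R_1=\min\{\lfloor m/30\rfloor,\lceil n^{3/2}\rceil\},\qquad R_2=R_3=R_4=\big\lceil(\Lambda^{10}n^{3/2}/R_1)^{1/3}\big\rceil .$$
Then $R_2\le R_1$ and $\Lambda^{10}n^{3/2}\le R\le8\Lambda^{10}n^{3/2}$. A synapse stores its counter and the sign of its weight, which takes at most $8(2R_1+1)\le m$ states. By Lemma 4, the $\lceil\Lambda\rceil+1$ blocks take at most $\Lambda^{40}N_m$ steps.

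Put $\zeta=\sqrt n\,|z|$. With probability $1-o(1)$, initially $\zeta\ge1/\Lambda$, and the conclusion of Lemma 5 holds in every block. At least $n/2$ entries satisfy $|b_j|\ge1/(2\sqrt n)$. So, whenever $\zeta\ge1/\Lambda$, the next value satisfies
$$\zeta'\ge\frac{\sqrt n}4\tanh\Big(\frac{|\kappa|\Lambda^5\zeta^3}{2\sqrt n}\Big)-2\Lambda\ge\min\{\Lambda^2\zeta,\ c\sqrt n\}.$$
After $\lceil\Lambda\rceil$ blocks, $|z|\ge c$. In the last block, Lemma 5 and the inequality $x\tanh(Ax)\ge x-1/A$ give $|z|\ge\|\mathbf b\|_1/\sqrt n-o(1)$.

*Case $2\le m<\sqrt n$.* Each synapse stores only the sign of its weight. The search uses the outputs alone, in the spirit of bandit methods [16]. By (1) and Hoeffding's inequality after truncation at $|y|\le\Lambda$, the average of $(y^4-3)/\kappa$ over $\lceil\Lambda^{11}/\delta^2\rceil$ steps estimates $z^4$ within $\delta$, except with negligible probability. We use this only for $n^{-3}\le\delta\le1$.

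Stage $i=1,\dots,\lfloor c_0n\rfloor$, where $c_0$ is a small constant, starts with $nz^2\ge i-1$. It tries up to $\lceil\Lambda^2\rceil$ candidates. A candidate is obtained by flipping each weight independently with probability $1/(2i)$, using the seed. It is accepted, and the stage ends, if its estimate of $z^4$ with $\delta=i/(2n^2)$ exceeds $(i^2+i)/n^2$. Otherwise the flips are undone. An accepted candidate has $nz^2\ge i$, and every candidate with $nz^2\ge i+1$ is accepted.

By symmetry, let $z\ge0$. For a candidate, $\sqrt n\,z$ has variance at least $1/i$ and mean at least
$$(1-1/i)\sqrt{i-1}\ge\sqrt{i+1}-2/\sqrt i .$$
The Berry–Esseen error is at most $C\sqrt i\sum_j|b_j|^3\le C\sqrt{c_0}$. For small $c_0$, each candidate therefore has $nz^2\ge i+1$ with probability at least $c$. All stages succeed except with negligible probability. They take at most $C\Lambda^{13}n^4\sum_ii^{-2}$ steps and end with $|z|\ge c$.

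Finally, test the single flips $j=1,\dots,n$ in turn. Estimate $z^4$ before and after each flip with $\delta=1/(n\Lambda)$, and keep the flip only if the estimate rises by more than $2\delta$. Then $|z|$ never decreases and $z$ keeps its sign. Every weight with $zw_jb_j<0$ and $|b_j|\ge C/(\Lambda\sqrt n)$ is corrected. Hence $|z|\ge\|\mathbf b\|_1/\sqrt n-C/\Lambda$ after at most $C\Lambda^{13}n^3$ further steps. Since $N_m=n^4$ in this case, the theorem follows. ∎
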